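\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\EN}{E_{\rm N}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Scheduled reinforcement and damping bring zero-temperature decoding of low-density parity-check codes to the dynamical transition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Zero-temperature belief propagation (min-sum) needs no knowledge of the channel noise, but it typically stops decoding before the dynamical transition $p_d$, the threshold of belief propagation at the Nishimori temperature. Simulations suggest that reinforcement or damping recovers almost all of this loss. We prove two versions of this statement for the binary symmetric channel. The criterion is the bit error rate, and the code length is sent to infinity before the number of iterations. First, on every ensemble whose degrees are bounded and at least two, min-sum with a small constant damping factor and scheduled reinforcement has threshold exactly $p_d$. With optimized codes it therefore reaches the Shannon bound. The schedule is one sequence of real steps of both signs, common to all bits, and it is long and finely tuned. Second, for regular codes of large column weight no tuning is needed. Any sufficiently small constant damping factor, without reinforcement, decodes with asymptotically the same column weight as Nishimori decoding, whereas undamped min-sum needs between two and four times as much.
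\end{abstract}

\maketitle

\section{Introduction}

Low-density parity-check (LDPC) codes~\cite{Gallager} are decoded by passing messages on a sparse graph. When the noise level $p$ is known, one runs belief propagation (BP) at the Nishimori temperature, also called sum-product decoding. It succeeds up to a threshold $p_d$, which statistical mechanics identifies with a dynamical transition~\cite{Franz}. No decoder that looks only at a bounded neighborhood of each bit can do better~\cite{RU}. For suitable irregular ensembles $p_d$ approaches the Shannon bound, as was first proved by Mergen (see Ref.~\cite{KU}).

When $p$ is unknown, it is natural to search for the ground state instead. The zero-temperature limit of BP is the min-sum algorithm, which does not contain $p$ and uses only additions and comparisons. The price is a lower threshold. Numerical optimization of the degree distribution leaves min-sum visibly short of capacity~\cite{BRU}. Rescaling the messages recovers part of the loss~\cite{CF}, and some weighted versions can be analyzed rigorously~\cite{JP}.

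Another remedy is to give the iteration a memory. One can damp the messages~\cite{HB,SC,JB}, or reinforce each external field in the direction of the current decision~\cite{BZ,BKMZ}. Huang~\cite{Huang} applied both devices to min-sum on the binary symmetric channel. On the $(3,6)$ code, reinforcement raised the observed threshold to about $0.082$, against $p_d\simeq0.084$, and damping did nearly as well. He attributed the gain to the memory of earlier messages. Min-sum with memory, including negative memory strengths, has since become a leading decoder for quantum LDPC codes~\cite{Relay,You}. To our knowledge, it has not been proved for any ensemble with a gap between the two thresholds that these devices can close it. Stochastic decoders do approximate sum-product provably~\cite{NI}, but they use different node rules. Here the min-sum rule is left as it is.

In this paper we give two answers. First, the gap can be closed completely at every degree (Theorem~\ref{thm:main}). We keep the damping factor constant and small, and let the reinforcement step $\delta_t$ depend on time and take either sign. One such schedule matches any prescribed number of Nishimori iterations, up to an error $\varepsilon$. It does so on all locally tree-like codes with degrees between $2$ and a given bound, and for all $p\in[\varepsilon,1/2]$ at once. The threshold of scheduled reinforcement is thus exactly $p_d$, in particular for all the regular and irregular ensembles of Ref.~\cite{Huang}. This is an existence theorem, and the schedule is far too long for practical use.

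Second, we analyze constant damping alone, exactly as it was used in Ref.~\cite{Huang} (Theorem~\ref{thm:damp}). For regular codes whose column weight tends to infinity, with any larger row weight, we find to leading order the column weight needed by Nishimori BP, by slowly damped min-sum, and by undamped min-sum. The first two coincide. The third is larger by a factor between $2$ and $4$.

Several ideas are borrowed. Gathering a neighborhood with the help of locally distinct labels is standard in distributed computing~\cite{Linial} and in the study of graph neural networks~\cite{Loukas}. Computing by repeatedly folding the real line is familiar from deep networks~\cite{Montufar}. The Laplace transform bound in Lemma~\ref{lem:finish} follows Ref.~\cite{ADS}. The exponent governing Theorem~\ref{thm:damp} is that of the likelihood test in the first round of Gallager's hard-decision decoder~\cite{Gallager}.

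Section~\ref{sec:model} defines the decoder. Section~\ref{sec:comp} develops the tools, and Sec.~\ref{sec:results} states and proves the results. Section~\ref{sec:sum} summarizes them and lists what remains open. The two failure statements in Theorem~\ref{thm:damp} are proved in the appendices.

\section{Model}\label{sec:model}

A code of length $M$ is given by a simple Tanner graph with bits $i$ and checks $\mu$. Unless stated otherwise, every bit and every check has degree between $2$ and $\Delta$. A codeword $x\in\{\pm1\}^M$ satisfies $\prod_{i\in\partial\mu}x_i=1$ for all $\mu$. The receiver sees $y_i=x_i\zeta_i$, where the $\zeta_i$ are independent and equal $-1$ with probability $p\le1/2$. The syndrome is $z_\mu=\prod_{i\in\partial\mu}y_i$.

The decoder has a damping factor $\kappa\in(0,1]$ and a \emph{schedule} $\delta_1,\dots,\delta_T$ of real numbers. It starts from $h_i^0=H_i^0=h^0_{i\to\mu}=y_i$ and iterates
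\begin{subequations}\label{dec}
\begin{align}
u^t_{\mu\to i}&=\sgn\Big(\prod_{j\in\partial\mu\setminus i}h^{t-1}_{j\to\mu}\Big)\min_{j\in\partial\mu\setminus i}|h^{t-1}_{j\to\mu}|,\label{ms}\\
h_i^t&=h_i^{t-1}+\delta_t\sgn H_i^{t-1},\\
H_i^t&=h_i^t+\sum_{\mu\in\partial i}u^t_{\mu\to i},\\
h^t_{i\to\mu}&=(1-\kappa)h^{t-1}_{i\to\mu}+\kappa\,(H_i^t-u^t_{\mu\to i}).
\end{align}
\end{subequations}
We call $h_i$ the external field, $H_i$ the local field and $h_{i\to\mu}$ the messages. The output is $\sgn H_i^T$, and $\sgn0=0$ counts as an error. Plain min-sum is the case $\kappa=1$, $\delta_t=0$. The damped decoder of Ref.~\cite{Huang} is the case $\kappa<1$, $\delta_t=0$. The reinforced decoder of that paper has $\kappa=1$ and a constant positive step, applied at random times. Equation~(\ref{dec}) combines the two updates and makes the step deterministic and time dependent.

Two bits are at distance one if they share a check. The ball of depth $t$ around $i$ consists of the bits within distance $t$ and the checks adjacent to bits within distance $t-1$. Suppose that this ball is a tree. Let $P_i(t,p)$ be the least error probability of an estimate of $\zeta_i$ from the syndromes in the ball. It is the error probability of $t$ iterations of Nishimori BP~\cite{RU}.

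Multiplying $y$ by a sign pattern that satisfies the checks of the ball multiplies $H_i^t$ by the sign at $i$. Hence $y_iH_i^t$ is a function of these syndromes, and
\begin{equation}\label{opt}
\Pb(\sgn H_i^t\ne x_i)\ge P_i(t,p).
\end{equation}
For the same reason we may take $x_i=1$ for all $i$ when computing error probabilities.

An ensemble is a sequence of uniformly random graphs with prescribed degree fractions. As $M\to\infty$, almost all balls of fixed depth are trees, and the average of $P_i(t,p)$ converges to a limit $P(t,p)$. This limit is nonincreasing in $t$ and nondecreasing in $p$. The dynamical transition is
\[
p_d=\sup\{p:\ P(t,p)\to0\text{ as }t\to\infty\}.
\]
Bit error rates of ensembles always refer to the limit $M\to\infty$ at a fixed number of iterations.

\section{Zero-temperature Computation}\label{sec:comp}

The first three subsections show that a schedule can make the decoder execute a program. They use a fixed bound $\bar\delta>0$ on the reinforcement steps, which may be as small as we like. The last subsection prepares the analysis of damping alone.

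\subsection{Shifts and pulses}

An \emph{ideal state} consists of external fields $h_i$ and messages $h_{i\to\mu}$. Its $u_{\mu\to i}$ are computed from these messages by the rule~(\ref{ms}), and $H_i=h_i+\sum_\mu u_{\mu\to i}$. We consider two operations, each acting on all bits at once.
\begin{itemize}
\item A \emph{shift} by $b$, with $|b|\le\bar\delta$, adds $b\sgn H_i$ to $h_i$ and leaves the messages unchanged. It acts on each local field by the odd map $S_b(H)=H+b\sgn H$.
\item A \emph{pulse} of height $K\in(0,1]$ adds $K\sgn H_i$ to every $h_{i\to\mu}$ and leaves the $h_i$ unchanged. It is allowed if all $|h_i|\ge2\Delta$ and all messages lie in $[-1,1]$ before and after.
\end{itemize}
The \emph{start state} is $h_i=-(2\Delta+1)y_i$, $h_{i\to\mu}=y_i$.

\begin{lemma}\label{lem:real}
Apply a fixed finite sequence of shifts and allowed pulses to the start state. Suppose that the local fields stay bounded away from zero, uniformly over all graphs and all $y$. Then for every sufficiently small $\kappa$ there is a schedule, with $\delta_1=-(2\Delta+2)$ and $|\delta_t|\le\bar\delta$ for $t\ge2$, whose output equals the final ideal $\sgn H_i$ for every graph, every $y$ and every $i$.
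\end{lemma}

\emph{Proof.} Let $\kappa\to0$. All estimates below are uniform in the graph and in $y$. We show that three properties hold after each operation. The decoder has exactly the ideal external fields. Its messages are within $o(1)$ of the ideal ones. Its last step changed the messages by $o(1)$. The rule~(\ref{ms}) is $1$-Lipschitz in the maximum norm, so these properties imply that $H_i^t$ is within $o(1)$ of the ideal $H_i$ and has the same sign.

The first step produces the start state, up to $O(\kappa)$ in the messages. A shift by $b$ is one step with $\delta_t=b$, which moves the messages by $O(\kappa)$.

For a pulse, put $N=\lceil\sqrt{K/(\kappa\bar\delta)}\,\rceil$ and $\delta'=K/(\kappa N^2)\le\bar\delta$. Take $N$ steps equal to $\delta'$, followed by $N$ steps equal to $-\delta'$. Let $s_i=\sgn h_i$. As long as the messages lie in $[-3/2,3/2]$, we have $\sgn H_i^t=s_i$. The external field then exceeds its initial value by $j\delta's_i$, where $j$ runs through $1,\dots,N,N-1,\dots,0$. Each step adds $\kappa j\delta's_i+O(\kappa)$ to $h_{i\to\mu}$.

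The values of $j$ sum to $N^2$, and $\kappa N=O(\sqrt\kappa)$. So each message stays within $o(1)$ of the interval between its ideal initial and final values, which justifies the bound $3/2$. Its total change is $Ks_i+o(1)$, and a single step changes it by at most $K/N+O(\kappa)$. The external fields return to their initial values. \qed

\subsection{Folding the local field}

Shifts alone can rewrite any finite table stored in the modulus of the local field.

\begin{lemma}\label{lem:fold}
Let $A\subset(0,\infty)$ be finite, with diameter at most $\bar\delta/2$. Let $f:A\to\{\pm1\}$ and $g:A\to[0,1]$ be arbitrary. For every sufficiently small $\eta>0$ there is a composition $\Phi$ of shifts such that
\[
\Phi(a)=f(a)\,\big(3\Delta+\eta g(a)\big)\qquad(a\in A),
\]
and no intermediate image of a point of $A$ is zero.
\end{lemma}

\emph{Proof.} For $c>0$ call $S_{-c}$ the fold at $c$. It replaces a modulus $a$ by $|a-c|$, and it reverses the sign exactly when $a<c$. It does not increase the diameter of the set of moduli.

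A map $S_b$ that changes no sign can be cut into shifts. So can a fold at any $c$ that exceeds the largest modulus by at most $\bar\delta/4$. Indeed, if $c>\bar\delta$, we first lower all moduli by $c-\bar\delta$, which changes no sign, and then fold at $\bar\delta$. Only such maps are used below.

Write $A=\{a_1<\dots<a_N\}$. We arrange that after stage $j$ there are $c>0$ and $\tau\in\{\pm1\}$ for which the image of $a_r$ is
\begin{equation}\label{group}
\tau f(a_r)\,\big(c+\tau\eta g(a_r)\big)\qquad(r\le j).
\end{equation}
We also require that the images of $a_{j+1},\dots,a_N$ be positive and increasing. As $\eta\to0$, the numbers $0$, $c$ and these images must have strictly increasing limits. Stage $1$ holds with $\tau=f(a_1)$ and $c=a_1-\tau\eta g(a_1)$.

For a small fixed $\gamma>0$, the fold at $c+\gamma$ preserves these properties and replaces $(c,\tau)$ by $(\gamma,-\tau)$. We may therefore assume that $\tau=-f(a_{j+1})$. Let $m$ be the image of $a_{j+1}$, and fold at
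\[
c'=\tfrac12\big(c+m+\tau\eta g(a_{j+1})\big).
\]
The first $j$ images keep the form~(\ref{group}), with $(c,\tau)$ replaced by $(c'-c,-\tau)$. The image of $a_{j+1}$ becomes $m-c'=c'-c-\tau\eta g(a_{j+1})$, which has the same form. The later images stay above it. This completes stage $j+1$.

After stage $N$, one more fold makes $\tau=1$ if necessary. A map that changes no sign then makes $c=3\Delta$. \qed

\subsection{Flip programs}

In a \emph{flip program}, each bit holds a sign $s_i$, initially $y_i$, and a memory $m_i$ from a finite set, initially blank. In round $r$ the bit is told
\[
n_i=\sum_{\mu\in\partial i}\prod_{j\in\partial\mu}s_j,
\]
the number of its satisfied checks minus the number of its violated ones. It then replaces $(s_i,m_i)$ by $\big(s_if_r(m_i,n_i),\,g_r(m_i,n_i)\big)$. The tables $f_r$ and $g_r$ are arbitrary but are the same for all bits, and $f_r$ takes values $\pm1$. The output is $s_i$ after finitely many rounds.

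\begin{lemma}\label{lem:prog}
For every flip program and every sufficiently small $\kappa$, there is a schedule with $|\delta_t|\le\bar\delta$ for $t\ge2$ whose output equals that of the program on every graph and every $y$.
\end{lemma}

\emph{Proof.} Let $K=\min\{1,\bar\delta/(6\Delta)\}$. Let $\gamma$ be an injective map from the memory values to $[0,1]$, with $\gamma(\text{blank})=0$. Say that the ideal state is \emph{at rest} if all messages vanish and
\[
H_i=h_i=s_i\big(3\Delta+\eta\gamma(m_i)\big)\qquad\text{for a common }\eta\in(0,K).
\]
In the start state $\sgn H_i=-y_i$, so a pulse of height $1$ erases the messages. Lemma~\ref{lem:fold}, applied to a single point, then gives $H_i=3\Delta y_i$. The state is now at rest. One round takes four moves.

(1) Apply a pulse of height $K$. The messages become $Ks_i$, and
\[
H_i=s_i\big(3\Delta+\eta\gamma(m_i)+Kn_i\big).
\]
Since $\eta<K$, the modulus determines $(m_i,n_i)$. Its possible values form a finite set of diameter at most $(2\Delta+1)K\le\bar\delta/2$.

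(2) Use Lemma~\ref{lem:fold} and the oddness of shifts to make $H_i=-s_i(3\Delta+\eta'\gamma(m_i))$ with $\eta'<K$. The messages have not moved, so
\[
h_i=H_i-Kn_is_i=-s_i\big(3\Delta+\eta'\gamma(m_i)+Kn_i\big),\qquad|h_i|\ge2\Delta.
\]

(3) Apply a second pulse of height $K$. It cancels the first. The messages vanish and $H_i=h_i$, whose modulus still determines $(m_i,n_i)$.

(4) Use Lemma~\ref{lem:fold} to make $H_i=s_if_r(m_i,n_i)\big(3\Delta+\eta''\gamma(g_r(m_i,n_i))\big)$ with $\eta''<K$.

The state is again at rest, with the updated signs and memories. All local fields that occur lie in a fixed finite set not containing zero, so Lemma~\ref{lem:real} applies. \qed

\subsection{Density evolution with damping}\label{sec:de}

Now let $\delta_t=0$, and consider the regular ensemble with bit degree (column weight) $l$ and check degree $k>l$. Put $d=l-1$ and $L=\ln k$. Asymptotic notation refers to $l\to\infty$, uniformly in $k>l$. Define
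\begin{equation}\label{exps}
\theta=(1-2p)^{k-1},\qquad\alpha=\ln\frac{1+\theta}{1-\theta},\qquad
\EN(\theta)=\theta\alpha,\qquad E_0(\theta)=-\tfrac12\ln(1-\theta^2).
\end{equation}
Thus $\theta=\tanh(\alpha/2)$ and $E_0=\ln\cosh(\alpha/2)$. Comparing power series in $\theta$ gives $2E_0<\EN<4E_0$.

Suppose that $l\EN(\theta)$ or $lE_0(\theta)$ lies in $[L/4,3L]$. Then
\begin{equation}\label{sizes}
\theta\ge k^{-1/2},\qquad\alpha=o(L),\qquad k^{-o(1)}\le kp\le L.
\end{equation}
The first bound holds because both functions are $O(\theta^2)$ near zero. The second follows from $\alpha\le2E_0+2$. The third follows from $e^{-\alpha}\le1-\theta\le2kp$ and $2(k-1)p\le\ln(1/\theta)$.

In this range, multiplying $p$ by $1-O(k^{-c})$ with a fixed $c>0$ multiplies both $\theta$ and $1-\theta$ by $1+o(1)$. It therefore multiplies $\EN$ and $E_0$ by $1+o(1)$.

As $M\to\infty$, the messages have the law that they have on the regular tree. There
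\begin{equation}\label{tree}
h^t=y+\sum_{\nu=1}^dU^t_\nu,\qquad U^t=\sum_{s=1}^t\kappa(1-\kappa)^{t-s}u^s,
\end{equation}
where the $U_\nu^t$ are independent copies of $U^t$, independent of $y$. The variable $u^{t+1}$ is given by Eq.~(\ref{ms}) applied to $k-1$ independent copies of $h^t$. For $x\ge0$ write
\[
G_\pm(x)=\Pb(\pm u^{t+1}>x),\qquad\psi(x)=\Pb(h^t>x)-\Pb(h^t<-x),\qquad\varphi(x)=\Pb(|h^t|>x).
\]
Independence gives
\begin{equation}\label{tails}
G_+-G_-=\psi^{k-1},\qquad G_++G_-=\varphi^{k-1}.
\end{equation}

\begin{lemma}\label{lem:finish}
Fix $c\in(0,1)$, let $l$ be sufficiently large, and let $\kappa\in(0,1]$. Suppose that for some $t$, some $\lambda\in(0,L]$ and some $r\in(0,\infty]$,
\[
e^{-\lambda r}\le k^{-c},\qquad\Psi_t:=\E\big(e^{-\lambda h^t}-e^{-\lambda r}\big)_+\le k^{-1-c}.
\]
Then the bit error rate tends to zero as the iteration continues.
\end{lemma}

\emph{Proof.} The output of Eq.~(\ref{ms}) is at least its smallest input. Hence $\E e^{-\lambda u^{t+1}}\le e^{-\lambda r}+k\Psi_t\le2k^{-c}$, and
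\[
\E\exp\Big[-\lambda\Big(y+\sum_{\nu=1}^du_\nu^{t+1}\Big)\Big]\le e^\lambda(2k^{-c})^d\le k^{-4}.
\]
By convexity, $\Psi_{t+1}\le(1-\kappa)\Psi_t+\kappa k^{-4}$, so the hypothesis persists at all later times.

Likewise $X_t=\E e^{-\lambda h^t}$ satisfies $X_{t+1}\le(1-\kappa)X_t+\kappa k^{-4}$, so eventually $X_t\le k^{-3}$. From then on we use $\E e^{-\lambda u^{t+1}}\le kX_t$, which gives
\[
X_{t+1}\le(1-\kappa)X_t+\kappa e^\lambda(kX_t)^d\le(1-\kappa/2)X_t.
\]
Finally, $\Pb(H^{t+1}\le0)\le e^\lambda(kX_t)^l\to0$. \qed

\section{Results and Discussions}\label{sec:results}

\subsection{Scheduled reinforcement reaches the dynamical transition}

\begin{theorem}\label{thm:main}
Fix integers $\Delta\ge2$ and $t\ge1$, and numbers $\varepsilon\in(0,1/2)$ and $\bar\delta>0$. There are $D_0$ and $\kappa_0>0$ with the following property. For every $\kappa\in(0,\kappa_0)$ there is a finite schedule, with $|\delta_s|\le\bar\delta$ for $s\ge2$, such that
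\[
\Pb(\sgn H_i^T\ne x_i)\le P_i(t,p)+\varepsilon.
\]
This holds for every graph with degrees in $[2,\Delta]$, every $p\in[\varepsilon,1/2]$, and every bit $i$ whose ball of depth $D_0$ is a tree.
\end{theorem}

\emph{Proof.} By Lemma~\ref{lem:prog} it suffices to give a flip program. A bit can remember everything that it has been told, and all its own flips. In each round it can therefore present $y_i$ or $-y_i$, as any function of its history. Below, ``flip'' means presenting $-y_i$.

We first describe the rule to be computed. We then show how the bits obtain labels and how they communicate.

\emph{The decision rule.} Let $V$ bound the number of bits in a ball of depth $t$. Let $\phi_q$ be the Bayes estimate of $\zeta_i$ from the syndromes in that ball under noise level $q$, with ties resolved to $+1$. The error probability of any fixed rule is $V$-Lipschitz in $p$, and so is its minimum $P_i(t,p)$. Under noise level $p$, the rule $\phi_q$ therefore errs with probability at most $P_i(t,p)+2V|q-p|$.

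Take a depth $D_1>t+1$. Consider the $N$ checks in the ball of depth $D_1$ that contain no bit within distance $t$ of $i$. All degrees are at least two, so $N\ge D_1-t-1$. Let $\hat q\in[0,1/2]$ minimize
\[
\Big|\sum_\mu\big(z_\mu-(1-2q)^{|\partial\mu|}\big)\Big|,
\]
where the sum runs over these checks. We have $\E z_\mu=(1-2p)^{|\partial\mu|}$. Also $a^m-b^m\ge(a-b)^\Delta$ for $0\le b\le a\le1$ and $1\le m\le\Delta$. Hence
\[
N\,|2(\hat q-p)|^\Delta\le2\Big|\sum_\mu(z_\mu-\E z_\mu)\Big|.
\]
The last sum has variance at most $\Delta^2N$. We can therefore fix $D_1$, independently of the graph and of $p$, so that $2V\,\E|\hat q-p|\le\varepsilon/2$.

The estimate $\hat q$ is independent of the noise within distance $t$ of $i$. So the decision $y_i\phi_{\hat q}$ errs with probability at most $P_i(t,p)+\varepsilon/2$. To compute it, the bit needs only the shape and the syndromes of its ball of depth $D_1$.

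\emph{Labels.} Put $w^0=0$. In round $r=1,\dots,b$, the bits with $w_j^{r-1}=1$ flip, and every bit records $w_j^r=\lfloor n_j/2\rfloor\bmod2$. The label of $j$ is $(w_j^1,\dots,w_j^b)$.

Let $e\in\mathbb F_2^M$ be the indicator of the channel errors, let $Q$ be the parity-check matrix, and put $B=Q^{\mathsf T}Q$. The integer $\lfloor n_j/2\rfloor$ equals $\lfloor|\partial j|/2\rfloor$ minus the number of violated checks at $j$. Over $\mathbb F_2$, up to vectors that depend only on the graph, we thus have
\[
w^r=B(e+w^{r-1}),\qquad\text{and hence}\qquad w^r=(B+\dots+B^r)e.
\]
In a tree, the coefficient of $e_{j'}$ in $w_j^r$ is $1$ if $j$ and $j'$ are at distance $r$. It is $0$ if they are farther apart.

Let $D_0=D_1+b+2$, and let $j\ne j'$ be within distance $D_1+1$ of $i$. Since all degrees are at least two, there is a path $j,j_1,\dots,j_b$ that leads away from $j'$. The sum $w_j^r+w_{j'}^r$ contains $e_{j_r}$, and it contains none of $e_{j_{r+1}},\dots,e_{j_b}$. Given the rest of the noise, exactly one value of $(e_{j_1},\dots,e_{j_b})$ makes the two labels equal. This has probability at most $(1-p)^b\le(1-\varepsilon)^b$.

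Fix $b$ so large that, with probability at least $1-\varepsilon/2$, all labels within distance $D_1+1$ of $i$ are distinct. Assume from now on that they are.

\emph{Communication.} We measure each $n_j$ relative to its value when no bit flips, which was recorded in the first round. For each possible label $a$, devote one round to flipping the bits with label $a$. Consider a bit $j$ within distance $D_1$ of $i$ whose own label is not $a$. If it has a neighbor with label $a$, it sees a change of $-2z_\mu$, where $\mu$ is their common check. Otherwise it sees no change. So $j$ learns the labels of its neighbors and the corresponding syndromes.

Next, devote one round to flipping each pair of labels. If two neighbors of $j$ lie in different checks of $j$, their changes add. If they lie in the same check, the total change is zero and not $\pm4$. So $j$ also learns how its neighbors are grouped into checks. It now knows its ball of depth one.

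Any string of bounded length can now be sent to all neighbors. Use one round for each pair $(a,r)$. In that round the bits with label $a$ flip if the $r$th digit of their string is $1$, and each neighbor reads the digit from its own $n_j$. Let the bits repeatedly send their current views. Bits with inconsistent data send a default string. Each exchange increases the known depth by one, so after $D_1-1$ exchanges bit $i$ knows its ball of depth $D_1$.

In the last round the bit sets $s_i=y_i\phi_{\hat q}$. The number of rounds and the size of the memory depend only on $\Delta$, $t$ and $\varepsilon$. Adding the probability $\varepsilon/2$ of a label collision proves the theorem. \qed

For the next statement we use Theorem 3 of Ref.~\cite{KU}, specialized to our channel. For every $p\in(0,1/2)$ and every $R<1-H_2(p)$, where $H_2$ is the binary entropy, it gives an ensemble with bounded degrees, bit degrees at least three and design rate at least $R$, for which $P(t,p)\to0$. That ensemble may have checks of degree one.

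\begin{corollary}\label{cor}
(i) Consider any ensemble with degrees in $[2,\Delta]$. If $0<p<p_d$, the decoder~(\ref{dec}) achieves an arbitrarily small bit error rate with a damping factor and a schedule that do not depend on $M$. If $p>p_d$, its bit error rate is bounded below by a positive constant, uniformly over all damping factors and finite schedules.

(ii) For every $p\in(0,1/2)$ and $0<R<1-H_2(p)$, there is a sequence of LDPC codes of bounded degree and rate at least $R$ on which the decoder~(\ref{dec}) achieves an arbitrarily small bit error rate in the same sense.
\end{corollary}

\emph{Proof.} For (i), apply Theorem~\ref{thm:main} with $t$ large and $\varepsilon\le p$ small. The converse is Eq.~(\ref{opt}).

For (ii), start from the ensemble just quoted. Repeatedly delete a check of degree one together with its bit, which is $+1$ in every codeword, and delete checks of degree zero. The remaining bits keep all their checks, so all remaining degrees are at least two. The dimension of the code is unchanged. Hence at least $RM$ bits remain, and the rate does not decrease.

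Balls that were trees remain trees. For such a ball, the deletion amounts to revealing the noise on the deleted bits, so it does not increase $P_i(t,p)$. The average of $P_i(t,p)$ over the remaining bits is thus at most $P(t,p)/R+o(1)$. Theorem~\ref{thm:main} completes the proof. \qed

\subsection{Constant damping at large column weight}

We return to $\delta_t=0$ and the notation of Sec.~\ref{sec:de}. A decoder \emph{succeeds} if its bit error rate tends to zero with the number of iterations. It \emph{fails} if that rate stays bounded away from zero.

\begin{theorem}\label{thm:damp}
For every $\varepsilon\in(0,1/2]$ there is an $l_0$ such that the following hold for all regular ensembles with $k>l\ge l_0$ and all $p\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $l\EN(\theta)\ge(1+\varepsilon)\ln k$, damped min-sum succeeds for every $0<\kappa\le\varepsilon/(200\,l)$.
\item[(b)] If $l\EN(\theta)\le(1-\varepsilon)\ln k$, Nishimori BP fails. By Eq.~(\ref{opt}), so does every decoder of the form~(\ref{dec}).
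\item[(c)] Undamped min-sum succeeds if $lE_0(\theta)\ge(1+\varepsilon)\ln k$, and fails if $lE_0(\theta)\le(1-\varepsilon)\ln k$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) are proved in Appendices~\ref{app:bp} and~\ref{app:ms}.

\emph{Proof of (a).} After halving $\varepsilon$, we may assume that $\kappa\le\varepsilon/(100\,l)$ and $p\le p_0$, where the values of $\theta$ and $\alpha$ belonging to $p_0$ satisfy $d\theta\alpha=(1+\varepsilon)L$. In this proof $\theta$ and $\alpha$ denote those values, and Eq.~(\ref{sizes}) holds for $p_0$. Put
\[
\eta=\frac\varepsilon{16},\qquad\rho=\frac\varepsilon{100},\qquad B_*=\frac{\alpha}{(1+\varepsilon/2)L}.
\]
Then $1/l\le B_*=o(1)$ and $\kappa\le\rho B_*$. Define deterministic sequences by
\[
B_0=0,\qquad r_t=1-B_t/B_*,\qquad B_{t+1}=(1-\kappa)B_t+\kappa r_t.
\]
The sequence $r_t$ decreases from $1$ towards $B_*/(1+B_*)=o(1)$, by at most $\rho$ per step. Let $t_1$ be the first time at which $r_t\le2\rho$. Then $r_t>\rho$ for all $t\le t_1$.

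Let $\theta'=\theta(1-k^{-\varepsilon/4})$. We claim that for $t<t_1$ and $0<a\le\alpha$,
\begin{equation}\label{mgf}
\E e^{-au^{t+1}/r_t}\le m(a):=\cosh a-\theta'\sinh a+2^{-k}.
\end{equation}
This holds at $t=0$, since $u^1=\pm1$ has mean at least $\theta$.

\emph{From check messages to bit messages.} Let $1\le t\le t_1$, and assume Eq.~(\ref{mgf}) at all earlier times. By Eq.~(\ref{tree}), $U^t/B_t$ is a convex combination of the variables $u^s/r_{s-1}$. Hence $\E e^{-aU^t/B_t}\le m(a)$.

We have
\[
\cosh a-\theta\sinh a=\frac{\cosh(\alpha/2-a)}{\cosh(\alpha/2)}.
\]
This equals $1$ at $a=\alpha$. By concavity of $\tanh$, it is at most $e^{-\eta(1-2\eta)\alpha\theta}$ at $a=\eta\alpha$. The other terms of $m(a)$ are negligible, because $e^\alpha=k^{o(1)}$ gives
\[
d\,e^\alpha\big(\theta k^{-\varepsilon/4}\sinh\alpha+2^{-k}\big)=o(1).
\]
Therefore $m(\alpha)^d\le2$ and $m(\eta\alpha)^d\le2k^{-\eta(1+3\varepsilon/4)}$.

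Write $S=\sum_\nu U^t_\nu$, $r=r_t$ and $\Lambda=\alpha/B_t$. Then $\Lambda(1-r)=(1+\varepsilon/2)L$, and in particular $\Lambda\ge L$. Chernoff's bound gives, for $v\ge0$ and real $x$,
\begin{align}
\Pb(1+S\le r-v)&\le2k^{-1-\varepsilon/2}e^{-\Lambda v},\label{right}\\
\Pb(S\le x)&\le2k^{-\eta(1+3\varepsilon/4)}e^{\eta\Lambda x}.\label{wrong}
\end{align}
These bounds have two consequences. First, for $0\le x<r$, Eq.~(\ref{right}) gives $\psi(x)\ge1-2p_0-4k^{-1-\varepsilon/2}$. Hence
\begin{equation}\label{bias}
G_+(x)-G_-(x)\ge\theta'\qquad(0\le x<r).
\end{equation}
Second, let $x\ge r$. Use Eq.~(\ref{right}) when $y=1$, and Eq.~(\ref{wrong}) at the point $1-x$ when $y=-1$. Since $kp\le L$, $\alpha=o(L)$ and $r>\rho$, we get
\begin{equation}\label{neg}
k\,\Pb(h^t<-x)\le4Lk^{-\eta\varepsilon/4}e^{-\eta\Lambda(x-r)}\le\tfrac14e^{-3\alpha x/r}\qquad(x\ge r).
\end{equation}

\emph{From bit messages to check messages.} With $\lambda=a/r$,
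\[
\E e^{-\lambda u^{t+1}}=1+\int_0^\infty\lambda\big[e^{\lambda x}G_-(x)-e^{-\lambda x}G_+(x)\big]\,dx.
\]
For $x<r$, Eq.~(\ref{bias}) bounds the bracket by $\sinh\lambda x-\theta'\cosh\lambda x$. This range contributes at most $\cosh a-1-\theta'\sinh a$.

For $x\ge r$, the event $u^{t+1}<-x$ requires one input below $-x$ and all other inputs of modulus above $x$. Thus
\[
G_-(x)\le k\,\Pb(h^t<-x)\,\varphi(x)^{k-2}.
\]
If $\varphi(x)\ge1/2$, Eqs.~(\ref{tails}) and~(\ref{neg}) give $G_-\le\frac12e^{-2\lambda x}(G_++G_-)$. Then $G_-\le e^{-2\lambda x}G_+$, and the bracket is nonpositive. If $\varphi(x)<1/2$, the bracket is at most $2^{-k}e^{-2\alpha x/r}$. So this range contributes at most $2^{-k}$. This proves Eq.~(\ref{mgf}) by induction.

\emph{The time $t_1$.} Now $\rho<r\le2\rho$, and therefore
\[
\Lambda(1+r)=(1+\varepsilon/2)L\,\frac{1+r}{1-r}\le(1+5\varepsilon/8)L.
\]
Use Eq.~(\ref{right}) when $y=1$, and Eq.~(\ref{wrong}) at the point $1+r-v$ when $y=-1$. This gives
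\[
\Pb(h^{t_1}\le r-v)\le4Lk^{-1-\eta\varepsilon/8}e^{-\eta Lv}\qquad(v\ge0).
\]
Take $\lambda=\eta L/2$ and integrate over $v$. We obtain $\Psi_{t_1}\le4Lk^{-1-\eta\varepsilon/8}$, while $e^{-\lambda r}\le k^{-\eta\rho/2}$. Lemma~\ref{lem:finish} applies with $c=\eta\rho/2$. \qed

\subsection{Size and origin of the gain}

At given $p$ and large $k$, in the regime where the column weight is large, Nishimori BP and slowly damped min-sum both need $l\sim\ln k/\EN(\theta)$. Undamped min-sum needs $l\sim\ln k/E_0(\theta)$. The ratio $\EN/E_0$ tends to $4$ as $\theta\to0$ and to $2$ as $\theta\to1$.

At a fixed rate, with $k\to\infty$ and $\kappa=o(1/l)$, Theorem~\ref{thm:damp} gives the thresholds
\[
p_d,\ p_{\rm damped}=\frac1{4k}\Big[\ln\frac{2l}{\ln k}+o(1)\Big],\qquad
p_{\rm undamped}=\frac1{4k}\Big[\ln\frac{l}{2\ln k}+o(1)\Big].
\]
Damping thus removes a fraction $1-o(1)$ of the gap. At high rate the gain appears at leading order. If $\ln k=sl$ with $s$ fixed and $l\to\infty$, then $p_{\rm damped}/p_d\to1$. In the same limit $p_{\rm undamped}/p_d$ tends to a number below one, which behaves as $e^{-s}/4$ for large $s$.

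The proof also suggests why damping can replace knowledge of the channel. The number $r_t$ is a lower bound for the fields of almost all correctly received bits, and it sets the scale of the check messages. The number $B_t$ is the weight that these messages have accumulated. As $B_t$ grows, $r_t$ shrinks, and the growth slows down when $B_t$ approaches $B_*\approx\alpha/\ln k$. This is the ratio of the log-likelihood carried by one check to that carried by the channel. It is the weight that decoding at the Nishimori temperature would assign. Undamped min-sum gives every check weight one in its first step and overshoots.

\section{Summary}\label{sec:sum}

We have shown that the zero-temperature check rule does not prevent decoding up to the dynamical transition. With small constant damping and scheduled reinforcement, min-sum has threshold exactly $p_d$ on every ensemble with bounded degrees of at least two. With optimized codes it reaches the Shannon bound of the binary symmetric channel. For regular codes of large column weight, constant damping alone reaches $p_d$ to leading order in the column weight, and undamped min-sum does not.

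The two results have complementary limitations. Theorem~\ref{thm:main} holds at all degrees, but it needs a very small damping factor and a very long, finely tuned schedule with steps of both signs. Theorem~\ref{thm:damp} needs no tuning, but it is asymptotic in the degree. Neither determines the threshold of the $(3,6)$ code at the particular constant parameters used in Ref.~\cite{Huang}. It remains open whether positive reinforcement steps suffice, and how the length of the shortest successful schedule grows as $p\uparrow p_d$.

\appendix

\section{Failure of Nishimori decoding}\label{app:bp}

We prove Theorem~\ref{thm:damp}(b). By monotonicity in $p$ we may assume that $l\EN(\theta)=(1-\varepsilon)L$, so Eq.~(\ref{sizes}) holds. We use the standard fact that both updates of Nishimori BP preserve degradation of channels~\cite{RU}. Put
\[
c=\varepsilon^2/50,\qquad q=k^{-\varepsilon/4},\qquad p'=p(1-k^{-c}),\qquad f=p'/q.
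\]
Let $W$ be the channel that has flip rate $q$ with probability $f$ and is noiseless otherwise, the receiver being told which case occurred. Its error probability is $p'$.

Consider a symmetric channel whose posterior error probability is the random variable $Z\le1/2$. It is degraded from $W$ whenever $\E\min(Z,q)\ge p'$. Indeed, a flip rate $Z\ge q$ is degraded from the flip rate $q$. A flip rate $Z<q$ is obtained by mixing the rates $q$ and $0$ with weights $Z/q$ and $1-Z/q$, and forgetting which was used.

We show by induction that every bit message and every decision is degraded from $W$. This holds initially because $p'\le p<q$.

A check with $k-1$ inputs from $W$ has an output of bias $(1-2q)^N$. Here $N$ is binomial, with mean $(k-1)f\ge k^{\varepsilon/4-o(1)}$. Except with probability $k^{-3}$, it is at least $1-k^{-c}$ times its mean. The bias is then at most
\[
\theta_1=\exp\big[-2(k-1)p(1-k^{-c})^2\big].
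\]
The check message is thus degraded from a channel that is noiseless with probability $k^{-3}$ and has bias $\theta_1$ otherwise. By the remark after Eq.~(\ref{sizes}), $l\EN(\theta_1)=(1-\varepsilon+o(1))L$. Let $\alpha_1$ correspond to $\theta_1$.

Combine $y$ with $l$ such messages. This bounds both the outgoing message and the decision. With probability at least $1-k^{-2}$, none of them is noiseless. Their total log-likelihood ratio in favor of the true bit is then $Y=\alpha_1\sum_{\nu=1}^l\sigma_\nu$, where the $\sigma_\nu$ are independent signs of mean $\theta_1$. With $\eta=\varepsilon/8$,
\[
\E e^{\eta\alpha_1\sigma}=\frac{\cosh(\alpha_1/2+\eta\alpha_1)}{\cosh(\alpha_1/2)}\le e^{\eta(1+2\eta)\alpha_1\theta_1}.
\]
Chernoff's bound gives $\Pb\big(Y>(1-\varepsilon/2)L\big)\le k^{-\varepsilon^2/40}$.

Suppose that $y$ is wrong and $Y\le(1-\varepsilon/2)L$. Since $p\le L/k$, the log-likelihood ratio against the true bit is at least $\varepsilon L/2-\ln L-1\ge\ln(1/q)$. The decision is then wrong and $Z\le q$. Therefore
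\[
\E\min(Z,q)\ge\Pb(\text{wrong decision},\,Z\le q)\ge p\big(1-k^{-2}-k^{-\varepsilon^2/40}\big)\ge p'.
\]
This closes the induction. The bit error rate is at least $p'$ at every iteration. \qed

\section{Undamped min-sum}\label{app:ms}

We prove Theorem~\ref{thm:damp}(c). Here $\kappa=1$, and all messages are integers.

\emph{Success.} After halving $\varepsilon$, we may assume that $p\le p_0$, where the values $\theta,\alpha$ belonging to $p_0$ satisfy $dE_0(\theta)=(1+\varepsilon)L$. With $\lambda=\alpha/2$ we have $\E e^{-\lambda u^1}\le e^{-E_0(\theta)}$. Hence $\E e^{-\lambda h^1}\le e^\lambda k^{-1-\varepsilon}\le k^{-1-\varepsilon/2}$. Lemma~\ref{lem:finish} applies with $r=\infty$.

\emph{Failure.} Define $\theta_0$ and $\theta_1$ by $lE_0(\theta_0)=(1-\varepsilon)L$ and $lE_0(\theta_1)=(1-\varepsilon/2)L$. Let $p_0$ correspond to $\theta_0$, and $\alpha_1$ to $\theta_1$. We assume only that $p\ge p_0$.

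We first need a bound for the sum $\Sigma$ of $m$ independent signs of common mean in $[-\theta_1,\theta_1]$:
\begin{equation}\label{binom}
\Pb(\Sigma\le-1),\ \Pb(\Sigma\ge1)\ \ge\ k^{-1+\varepsilon/3}\qquad(1\le m\le l).
\end{equation}
By symmetry and monotonicity it suffices to treat $\Pb(\Sigma\le-1)$ at mean $\theta_1$. Let $\Pb_0$ be the law of the symmetric walk. Then
\[
\Pb(\Sigma=-j)=\Pb_0(\Sigma=-j)\,e^{-mE_0(\theta_1)-\alpha_1j/2}.
\]
Sum over $1\le j\le J=2+1/\alpha_1$. By the local limit theorem, this range has $\Pb_0$-probability at least a constant times $\min(1,J/\sqrt m)$. Moreover $m/J^2\le l\min(1,\alpha_1^2)=O(L)$, and $e^{\alpha_1J/2}=k^{o(1)}$. The sum is therefore at least $k^{-1+\varepsilon/2-o(1)}$, which proves Eq.~(\ref{binom}).

Say that a check message has \emph{type A} if its law is within total variation $k^{-3}$ of a symmetric law. Say that it has \emph{type B} if its law is within $k^{-3}$ of a law on $\{-1,0,1\}$ whose mean, conditioned on being nonzero, lies in $[-\theta_1,\theta_1]$. The message $u^1$ has type B. We show that if $u^t$ has one of the two types, then so does $u^{t+1}$.

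Write $h^t=y+S$, where $S$ is the sum of $d$ copies of $u^t$. Replacing these copies by the nearby ideal law changes probabilities by at most $k^{-2}$.

\emph{Case 1: $\Pb(S\ne0)\ge k^{-1/2}$.} We claim that both $\Pb(S\le-1)$ and $\Pb(S\ge1)$ are at least $k^{-1+\varepsilon/4}$. For type A this follows from symmetry. For type B, let $m$ be the binomial number of nonzero terms. If $\Pb(m\ge1)\ge1/2$, use Eq.~(\ref{binom}). Otherwise $\Pb(m=1)\ge\Pb(m\ge1)/2\ge k^{-1/2}/4$, and a single nonzero term takes either sign with probability at least $k^{-o(1)}$. This proves the claim.

It follows that $\Pb(h^t\le0)$ and $\Pb(h^t\ge0)$ are both at least $k^{-1+\varepsilon/4}$. Hence $|\psi|\le1-k^{-1+\varepsilon/4}$ everywhere. The function $\psi$ has total variation at most one, so Eq.~(\ref{tails}) gives
\[
\sum_{j\ge1}\big|\Pb(u^{t+1}=j)-\Pb(u^{t+1}=-j)\big|\le k\,(1-k^{-1+\varepsilon/4})^{k-2}\le k^{-3}.
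\]
Thus $u^{t+1}$ has type A.

\emph{Case 2: $\Pb(S\ne0)<k^{-1/2}$.} Then $\Pb(|u^{t+1}|\ge2)\le k^{-(k-1)/2}\le k^{-3}$. Since $S$ is independent of $y$, the message $h^t$ takes each sign with probability at least $p_0(1-k^{-1/2})$. By Eq.~(\ref{tails}), the mean of $\sgn u^{t+1}$, conditioned on being nonzero, has modulus
\[
\Big|\frac{\psi(0)}{\varphi(0)}\Big|^{k-1}\le\big[1-2p_0(1-k^{-1/2})\big]^{k-1}\le\theta_1.
\]
The last inequality follows from the remark after Eq.~(\ref{sizes}). Thus $u^{t+1}$ has type B.

For either type, $\Pb(u^t\le0)\ge(1+e^{\alpha_1})^{-1}-k^{-3}$, which is positive and independent of $t$. So $\Pb(H^t<0)\ge p\,\Pb(u^t\le0)^l$ stays bounded away from zero. \qed

\end{document}
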